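\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Decentralisation Conscious Players And Per-Person Rewards Without Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Per-Person Rewards Without Identities}
\institute{}
\maketitle

\begin{abstract}
A permissionless protocol cannot see which pseudonyms share an owner, so a player can evade a capped or concave reward by splitting.
We show that the \textit{decentralisation conscious players} of Azouvi and Hicks remove this obstacle, provided that players know the ownership and make no side payments.

For any non-negative reward rule that depends on the true ownership, we give a protocol that pays exactly that rule in every equilibrium.
It needs no honest player and no trusted party.
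It needs the conscious stake outside any one player to exceed a known bound on the Byzantine stake, and a known but arbitrarily small lower bound on conscious valuations.
The protocol reweights efforts for a fraction $\eps$ of the time, charges each player at most $\eps$, and in equilibrium never lowers decentralisation by more than a factor $1+\eps$.
With a large enough reward and no Byzantine players, it makes full decentralisation the only equilibrium outcome at any chosen total effort.

If conscious players are instead no-regret learners who see only their own noisy utility, overpayment occurs in a vanishing fraction of rounds.
We also prove limits, for general classes of protocols, that account for the stake threshold, the reweighting and the exclusion of side payments.
\end{abstract}

\section{Introduction}
The decentralisation of a system depends on how power is divided between people, but a permissionless protocol only deals with pseudonyms~\cite{douceur}.
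If it knew who owned them, it could cap each person's reward, or make the reward concave, and large players would have no reason to grow.
Without this knowledge, a large player can pose as many small ones.
Can a protocol pay people rather than pseudonyms when nobody is trusted to identify them?

The standard answer is that it cannot.
Resistance to splitting and merging, with symmetry and budget balance, forces proportional rewards~\cite{cpr,leshno}.
Proportional rewards turn small cost advantages into an oligopoly~\cite{arnosti}.
Kwon et al.~\cite{kwon} show that, in their model, full decentralisation requires a \emph{Sybil cost}: running several nodes must cost one player more than it costs several players.
They leave open whether such a cost can be imposed without a trusted party.

These results concern players who only value their profit.
Azouvi and Hicks~\cite{ah} study players who also value decentralisation, for instance because they hold the system's tokens.
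Their findings are cautious.
Such players can preserve decentralisation but do not increase it, their total effort is bounded by a single player's benefit-cost ratio, and a non-myopic player can push them out.
The reason is that a conscious player who can afford it responds to the largest contribution by matching it.
Azouvi and Hicks ask for mechanisms that increase decentralisation, and for a reward that gives players a similar revenue however many of them there are.

This paper starts from the observation that the same response carries information.
A conscious player matches the largest \emph{person}, not the largest pseudonym.
A protocol that lets players do this matching for free, on behalf of other pseudonyms, can read the ownership off their choices.
The difficulty is to make this work in every equilibrium when valuations are tiny, some players are Byzantine, and a player who profits from lying may hold most of the pseudonyms and most of the stake.

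\paragraph{Our contributions}
Our main contribution is a permissionless protocol that pays, in every equilibrium, any non-negative reward that a protocol with verified identities could pay (Theorem~\ref{thm:main}).
It applies whenever the conscious stake outside each player exceeds the protocol's bound on the Byzantine stake.
All remaining stake may be selfish.
Section~\ref{sec:model} sets out the assumptions: players know the ownership, the protocol can briefly reweight efforts, conscious valuations have a known positive lower bound, and there are no side payments.

In Section~\ref{sec:eq} we give the protocol and apply it to a flat reward per person.
If that reward is large enough, every rational player opens one pseudonym and contributes the same effort, which the designer chooses (Theorem~\ref{thm:flat}).
Within our model, this answers both questions of Azouvi and Hicks and provides the Sybil cost sought by Kwon et al.

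In Section~\ref{sec:robust} we show how the guarantee fails for general classes of protocols if the stake condition is weakened, if efforts cannot be reweighted, or if bribes are allowed.
In Section~\ref{sec:dyn} we drop the assumption that players know the ownership, and show that no-regret learning from their own utility prevents overpayment in all but a vanishing fraction of rounds.
Section~\ref{sec:disc} discusses practical constraints and related work.

\section{Modelling Pseudonyms And Hidden Ownership}\label{sec:model}
There are $n\ge2$ players.
Each holds a share of a verifiable resource that we call \emph{stake}, and the shares sum to $1$.
Some players are \emph{Byzantine} and behave arbitrarily.
Every other player $i$ is \emph{rational}, with a cost $c_i>0$ per unit of effort and a valuation $v_i\ge0$.
A rational player is \emph{selfish} if $v_i=0$ and \emph{conscious} if $v_i\ge v_0$, where $v_0\in(0,1]$ is fixed.
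Valuations between $0$ and $v_0$ are also allowed.

In the \emph{first stage}, players simultaneously open any finite positive number of pseudonyms, at no cost.
They divide their stake between these, and contribute an effort $x_j\ge0$ through each pseudonym $j$.
The protocol sees the $N$ pseudonyms with their stakes and efforts.
It does not see the \emph{ownership} $\pi$, which is the partition of the pseudonyms into the players' sets $B_1,\dots,B_n$.
We write $B(j)$ for the set that contains $j$, and $w(B)=\sum_{j\in B}w_j$.

The system then runs for an epoch $[0,1]$.
At time $t$ the protocol gives the pseudonyms weights $w(t)\in\mathbb{R}_+^N$, such as voting weights in consensus.
Ordinarily $w(t)=x$.
We measure decentralisation by the normalised total effort (NTE) of~\cite{ah}, computed over the true players as in Equation~\ref{eq:nte}.
We set $F(0)=1$, so that $1\le F\le n$.
The utility in Equation~\ref{eq:utility} is that of~\cite{ah} with reliability averaged over the epoch, where $R_i$ is the total payment to the pseudonyms of $i$, net of fees.
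\begin{align}
&F(w)=\frac{\sum_j w_j}{\max_{B\in\pi}w(B)}\label{eq:nte}\\
&u_i=v_i\int_0^1\ln F(w(t))\,dt-c_i\,x(B_i)+R_i\label{eq:utility}
\end{align}

\begin{definition}[Identity-Aware Rule]
An identity-aware rule assigns a reward $\rho_j(x,\pi)\ge0$ to each pseudonym $j$, for every $N$, $x$ and $\pi$.
Its benchmark is the system that knows $\pi$, pays $\rho$, and uses the weights $x$ throughout.
\end{definition}

Examples include a cap on each player's reward, a budget shared in proportion to $\sqrt{x(B_i)}$, and a deduction for every additional pseudonym.

A player is \emph{watched by} $\gamma$ if the other conscious players hold a total stake of $\gamma$.
The protocol knows $v_0$ and a number $\alpha\in[0,1)$, but not $n$, the costs, or who is conscious.
Our main condition is the following.
\begin{equation}\label{eq:cond}
\begin{gathered}
\text{The Byzantine stake is at most $\alpha$, and}\\
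\text{every player is watched by more than $\alpha$.}
\end{gathered}
\end{equation}
For $\alpha=0$, two conscious players with any positive stakes are enough.

As in~\cite{ah}, players have perfect information.
Here this means that they observe the outcome of the first stage, including $\pi$, although they cannot prove anything about $\pi$ to the protocol.
An \emph{equilibrium} is a Nash equilibrium, possibly mixed, between the rational players against some strategy of the Byzantine players.
There are no side payments until Section~\ref{sec:bribes}.

\section{Equilibria Of The Matching Protocol}\label{sec:eq}
Fix an identity-aware rule $\rho$ and an accuracy $\eps\in(0,1)$.
After the first stage, the protocol computes the following parameters.
\begin{gather*}
K=\left\lceil\frac{N(N+1)}{\eps}\right\rceil,\qquad W=2K+2N+1,\qquad\eta=\frac1N,\\
\tau=\frac{\eps}{N^4},\qquad\Delta=\frac{\tau\eta}{8W^2},\qquad\phi=\frac{v_0\Delta}{2}.
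\end{gather*}

\paragraph*{Reading ownership from gaps}
We rescale the efforts to positive even integers $y_j=2\lfloor Kx_j/\sum_l x_l\rfloor+2$, with $y_j=2$ if $x=0$.
We then \emph{mark} pseudonym $k$ by setting $w^k=y+e_k$, where $e_k$ is the $k$th unit vector.
The entries of $w^k$ sum to at most $W$.
The \emph{gap} $g_{kl}$ is the weight that must be added to pseudonym $l$ for its owner to match the largest player.
\begin{equation}\label{eq:gap}
g_{kl}=\max_{B\in\pi}w^k(B)-w^k(B(l))
\end{equation}
The set $B(k)$ is the only one in $\pi$ with an odd weight under $w^k$, which proves the following lemma.

\begin{lemma}\label{lem:decode}
Pseudonyms $k$ and $l$ have the same owner if and only if $g_{kl}=g_{kk}$.
\end{lemma}

Adding weight to $l$ raises the NTE until the gap is closed, and lowers it afterwards.
A conscious player who is asked how much to add will therefore name the gap.

\begin{definition}[Matching Protocol]
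A \emph{question about $j$} is a triple of pseudonyms $q=(j,k,l)$.
Its \emph{true answer} is $g_{kl}$.
\begin{enumerate}
\item (Ballot) Simultaneously, every pseudonym $p$ gives every question an answer $a_p\in\{0,\dots,W\}$ for a fee of $\phi$, or abstains for free, which we write $a_p=\infty$.
\item (Levels) The \emph{level} $\lambda_q$ is the least $\lambda\in\{0,\dots,W,\infty\}$ such that the pseudonyms with $a_p\le\lambda$ hold stake more than $\alpha$.
The question is \emph{settled} if $\lambda_q<\infty$ and the pseudonyms with $\lambda_q<a_p<\infty$ hold stake at most $\alpha$.
\item (Weights) Each pair $(p,q)$ has a time slot of length $\tau$ in which the weights are $w^k+ze_l$.
If $p$ answered, the \emph{boost} is $z=\min(a_p,\lambda_q+\eta)$.
If $p$ abstained, $z=0$ for half of the slot and $z=\eta$ for the other half.
For the remaining time $1-\eps$, the weights are $x$.
\item (Rewards) Suppose that all questions about $j$ are settled, and that the pairs $(k,l)$ with $\lambda_{(j,k,l)}=\lambda_{(j,k,k)}$ form an equivalence relation with classes $\hat\pi$.
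Then $j$ is paid $\rho_j(x,\hat\pi)$.
Otherwise $j$ is paid nothing.
\end{enumerate}
\end{definition}

The questions are repeated for each $j$ so that a player's answers about others do not affect that player's own reward.
The fee discourages idle answers from selfish players.
Clipping boosts at $\lambda_q+\eta$ stops anyone from using a slot to take over the system.

Clipping also means that one answer can change the slots of other pseudonyms.
The next lemma shows that this never gives a reason to lie.
Call an answer $a$ to a question with true answer $g$ \emph{exposed} if $a$ is finite, $a\ne g$ and $\min(a,g)\le\lambda_q$.

\begin{lemma}\label{lem:truth}
In any profile of answers, replacing one answer or abstention by the true answer does not lower $F$ at any time.
If it replaces an abstention or an exposed answer, then $\int_0^1\ln F(w(t))\,dt$ rises by at least $\Delta$.
\end{lemma}

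We prove the lemma in Appendix~\ref{app:truth} and our main theorem in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every identity-aware rule $\rho$ and every outcome of the first stage, the ballot of the matching protocol has the following properties.
\begin{enumerate}
\item (Soundness) Suppose that conscious players other than the owner of $j$, with total stake more than $\alpha$, play best responses.
Whatever strategies the others play, almost surely $j$ is paid either $\rho_j(x,\pi)$ or nothing, and $F\ge F(x)/(1+\eps)$ in the slots of all questions about $j$.
\item (Exactness) Under Condition~\ref{eq:cond}, there is a profile that is an equilibrium against every Byzantine strategy.
In every equilibrium, almost surely, each pseudonym $j$ is paid exactly $\rho_j(x,\pi)$, we have $F\ge F(x)/(1+\eps)$ at all times, and the utility of each rational player $i$ is within $\eps(1+v_i\ln n)$ of its benchmark value.
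\end{enumerate}
\end{theorem}

Neither part relates $v_0$ to the size of the rewards.
An arbitrarily weak concern for decentralisation can therefore protect an arbitrarily large reward.
Soundness also holds against a coalition that controls all the other stake and commits to its answers in advance.

\subsection{The impact of a flat reward}
The \emph{flat rule} pays $R$ to each player who opens exactly one pseudonym and contributes exactly $m>0$, and pays nothing to other players.
Applying Theorem~\ref{thm:main} to it gives the following result, proved in Appendix~\ref{app:flat}.

\begin{theorem}\label{thm:flat}
Suppose that Condition~\ref{eq:cond} holds and that $R>c_im+v_i\ln n+\eps$ for every rational player $i$.
Consider the matching protocol for the flat rule.
\begin{enumerate}
\item There is a profile that is a subgame perfect equilibrium against every Byzantine strategy.
In every subgame perfect equilibrium, each rational player opens one pseudonym, contributes $m$, and receives $R$ less fees of at most $\eps$.
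\item If there are no Byzantine players, then $F(x)=n$ and the total effort is $nm$.
A non-myopic player $i$ who commits to any strategy for both stages gains at most $\eps(1+v_i)$, provided that the others play best responses in the ballot.
\end{enumerate}
\end{theorem}

Since $m$ is arbitrary, total effort is limited only by the budget.
Costs may be very unequal, and the selfish players contribute the same effort as the conscious ones.
Revenue does not depend on the number of players, so driving others out does not raise it.

\section{Robustness Of Protocols To Weaker Assumptions}\label{sec:robust}
We now ask whether another protocol could do with less.
In this section, a \emph{protocol} is any procedure that follows the first stage, exchanges messages with the pseudonyms, and sets weights and payments from what it has seen.
To \emph{merge} $d\ge2$ players is to replace them by one player who holds their stakes and commits to playing all of their strategies.
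The protocol cannot detect this directly, so it must rely on the reaction of the other players.
We say that a player \emph{keeps} their strategy if they play as though the merger had not happened.
In all the profiles assumed below, each rational player opens one pseudonym.

\subsection{Less conscious stake}
The following theorem, proved in Appendix~\ref{app:threshold}, shows that a protocol cannot listen to a group that is small enough to be Byzantine.
Informed selfish players are no substitute, however many there are.

\begin{theorem}\label{thm:threshold}
Consider any protocol and a population of $d\ge2$ conscious players, Byzantine players with total stake $\gamma$, and any number of selfish players.
Suppose that one profile is an equilibrium against every Byzantine strategy, and always gives each rational player an expected net payment of at least $R'$.
Merge the $d$ conscious players, and make the Byzantine players conscious with any valuations.
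The merged player is then watched by $\gamma$.
Whatever the watchers do, it is an equilibrium for the selfish players to keep their strategies, and the merged player then expects at least $dR'$.
\end{theorem}

Let $0<\gamma\le\alpha<1/2$, and choose $d$ with $\gamma+\gamma d/(d-1)\le1$.
If each conscious player holds $\gamma/(d-1)$, then everyone in the first population is watched by at least $\gamma$.
A protocol that pays this population reliably, as in Theorem~\ref{thm:flat}, must pay $d$ rewards to one player who is also watched by $\gamma$.
For $\alpha<1/2$, the threshold in Condition~\ref{eq:cond} is therefore tight for protocols that are sound and have one equilibrium against all Byzantine strategies.

\subsection{No reweighting}
Rewards and messages alone do not suffice, unless the equilibrium is finely tuned to the players' costs.
We prove this in Appendix~\ref{app:weights}.

\begin{theorem}\label{thm:weights}
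Consider any protocol that always uses the weights $x$, and $n$ rational players with $c_i>v_i/m$.
Suppose that a profile in which everyone contributes $m$ is an equilibrium, and remains one when each $c_i$ is lowered by $v_i/m$.
If any $d<n$ players merge, it is an equilibrium for the others to keep their strategies.
The merged player then collects the payments of all $d$ players.
\end{theorem}

\subsection{Side payments}\label{sec:bribes}
Following Abraham et al.~\cite{adgh}, call a profile \emph{$f$-robust} if each player's strategy remains a best response whatever any $f$ other players do.
Theorem~\ref{thm:flat} provides such a profile for $n\ge2f+2$ conscious players of equal stake and $\alpha=f/n$.

When $d$ equal contributors merge, the other players lose $V\ln d$ in total, where $V$ is the sum of their valuations.
One might hope that a good protocol could make their silence cost this much.
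In Appendix~\ref{app:bribes} we prove that fault tolerance rules this out.

\begin{theorem}\label{thm:bribes}
Consider any protocol with an $f$-robust profile.
Merge $d$ players, and suppose that more than $f$ others remain, with positive valuations that sum to $V$.
For every $\delta>0$, the merged player can offer them a binding contract, with transfers of either sign, that has the following properties.
\begin{enumerate}
\item If the others sign, each player can do better by signing than by any given strategy that refuses.
\item If all sign, at most $f$ of them depart from their original strategies, and the expected total transfer is at most $\frac{V\ln d}{f+1}+n\delta$.
\end{enumerate}
\end{theorem}

The merged player thus receives whatever the protocol guarantees to $d$ players in the presence of $f$ faults.
With equal valuations and $f=n/3$, it pays at most about what three players lose, however large $n$ is.

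\section{Dynamics Of Players Who Do Not Know The Ownership}\label{sec:dyn}
So far, conscious players have known $\pi$.
In fact, they only need to experience its effect on their utility.
Fix the outcome of the first stage and repeat the ballot and the epoch for $L$ rounds.

A pseudonym has \emph{regret at most $r$} on a question if, for every fixed answer, substituting that answer in all rounds would raise its owner's total utility by at most $r$ in expectation.
All other answers are held as they were.
We prove the following in Appendix~\ref{app:learn}.

\begin{theorem}\label{thm:learn}
For each $j$, let $C_j$ be a set of pseudonyms with stake more than $\alpha$ that belong to conscious players other than the owner of $j$.
Suppose that each has regret at most $r$ on each question about $j$.
All other answers may be chosen adversarially, as a function of earlier rounds.
Outside an expected number of at most $N^4r/\phi$ rounds, every $j$ is paid $\rho_j(x,\pi)$ or nothing, and $F\ge F(x)/(1+\eps)$ at all times.

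Outside those rounds, $j$ is paid exactly $\rho_j(x,\pi)$ whenever, on each question about $j$, the wrong finite answers from outside $C_j$ carry stake at most $\alpha$.
\end{theorem}

For $A$ actions and pay-offs in an interval of length $D$, the Exp3 algorithm has regret at most $D\sqrt{2LA\ln A}$ against an adaptive adversary, while observing only its own pay-off~\cite{auer}, \cite[Theorem~3.1]{bubeck}.
A player can run an independent copy for each pseudonym and question, with $A=W+2$, and give every copy their total utility for the round.
Independent bounded noise of mean zero only increases $D$.

The expected fraction of exceptional rounds is then $O(L^{-1/2})$, with a constant that is polynomial in $N$, $D$, $1/\eps$ and $1/v_0$.
No learner is ever told who owns another pseudonym.
In the exceptional rounds, neither the rewards nor the bound on $F$ are guaranteed.

\section{Discussion}\label{sec:disc}
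\subsection{What decentralisation conscious players provide}
In the game of Azouvi and Hicks, conscious players defend decentralisation with their own effort, so their benefit-cost ratios limit what they can achieve.
In the matching protocol they supply information, and the rewards supply the incentive to contribute.
Their valuations then only have to outweigh a fee that the designer controls.

The scale invariance of the NTE, which is a limitation when it is used to measure security, is useful here because it lets the protocol rescale and mark the weights.
The logarithm matters little for Theorem~\ref{thm:main}.
Lemma~\ref{lem:truth} improves $F$ at every instant, so the same incentives arise with any strictly increasing reliability function and a small enough fee.

\subsection{Modelling constraints}
\paragraph*{Information}
The protocol extracts what players know or can learn from their utility.
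This fits a large pool whose size is widely known but cannot be proved on chain.
It does nothing against concentration that players can neither see nor feel.
A conscious player who is mistaken has to be counted as Byzantine.

\paragraph*{Size of the incentives}
The protocol uses $N^4$ slots, and $1/\phi=O(N^9/(v_0\eps^3))$.
These quantities are polynomial but not practical.
A cost of attention, or a bribe far smaller than the one in Theorem~\ref{thm:bribes}, could outweigh the gain from answering.

\paragraph*{Blocking}
A player with stake above $\alpha$ can cheaply block other players' rewards.
This does not happen in an equilibrium of the ballot, but a committed player could use it as a threat.
Under a rule that shares a fixed budget, driving others out in this way could pay, which is why we state the non-myopic guarantee only for the flat rule.
We have not analysed such threats against patient players over many epochs.

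\subsection{Related Work}
Our utility function and the best response that we exploit are due to Azouvi and Hicks~\cite{ah}, who build on Varian~\cite{varian}.

The characterisations of proportional rewards~\cite{cpr,leshno} concern rules that see only efforts.
Pan et al.~\cite{pan} show that the second price auction is the only symmetric, non-wasteful, incentive compatible and Sybil-proof direct mechanism for private values.
Theorem~\ref{thm:main} is consistent with these results because our players care about how others' pseudonyms are owned.

Earlier positive results design particular rewards that remain useful when ownership is hidden.
They use pledged stake~\cite{brunjes}, rewards that shrink with participation~\cite{happy,mazorra}, contests~\cite{gnr}, or a different notion of decentralisation~\cite{collab}.
Mazorra and Della Penna~\cite{mazorra} also show that commitment can break mechanisms that are otherwise Sybil-proof.
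Proof-of-personhood~\cite{borge} obtains identities from outside the game.
Zhang and Wang~\cite{zhangwang} assume, as we do, that validators know the ownership while the protocol acts on pseudonyms, and they study caps per pseudonym.
We know of no earlier protocol that implements arbitrary ownership-dependent rewards without an honest or trusted party.

Extracting facts that players know and a designer does not is the subject of implementation theory~\cite{maskin}, from which we borrow several ideas.
Our short slots play the role of the small random dictatorships of Abreu and Matsushima~\cite{am}.
Matsushima~\cite{matsushima} and Dutta and Sen~\cite{dutta} remove bad equilibria with a slight preference for honesty, whereas our players have none.
Eliaz~\cite{eliaz} allows faulty players.
This literature takes the set of players as known.
Jurca and Faltings~\cite{jurca} deter a player who controls all reports but one, assuming that the last is honest.

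Our levels are order statistics of single-peaked reports, as in Moulin~\cite{moulin}, and asking separate questions for each pseudonym follows the idea of impartial division~\cite{impartial}.
The contract in Theorem~\ref{thm:bribes} builds on the cheap bribes of Monderer and Tennenholtz~\cite{kimpl} and Dal B\'o~\cite{dalbo}.
It adds a random choice of deviating players that bounds the cost for every $f$-robust profile.

\section{Conclusion}
We have shown that informed decentralisation conscious players can take the place of an identity system for the purpose of paying rewards, when they outweigh the bound on Byzantine stake and are not bribed.
Their tendency to match the largest player is enough to reveal who owns every pseudonym.
It remains open whether a protocol with the guarantees of Theorem~\ref{thm:main} can make bribery as expensive as Theorem~\ref{thm:bribes} permits, and how much can be enforced when each player knows only a small part of the ownership.

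\appendix
\section{Proof of Lemma~\ref{lem:truth}}\label{app:truth}
Fix a question $(j,k,l)$, and let $g=g_{kl}$ and $h(z)=\ln F(w^k+ze_l)$.
We first describe $h$.

\begin{lemma}\label{lem:shape}
The function $h$ has the following properties.
\begin{enumerate}
\item It increases on $[0,g]$ and decreases on $[g,\infty)$.
Its slope has absolute value at least $1/(4W^2)$ on $(0,g)$ and on $(g,g+\eta)$.
\item If $g\ge1$, then $h(g+\eta)\ge h(g-1+\eta)$.
\item If $0\le z\le g+\eta$, then $F(w^k+ze_l)\ge F(x)/(1+\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T\le W$ be the sum of the entries of $w^k$, let $M=\max_Bw^k(B)$, and let $b=w^k(B(l))=M-g$.
Every entry is at least $2$ and there are at least two players, so $b\ge2$ and $T-b\ge2$.
In particular, $g+\eta\le T$.
We have
\[
h(z)=\ln\frac{T+z}{M}\quad(z\le g),\qquad h(z)=\ln\frac{T+z}{b+z}\quad(z\ge g).
\]
The two slopes are $1/(T+z)$ and $-(T-b)/((T+z)(b+z))$.
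For $z\le g+\eta$, both $T+z$ and $b+z$ are at most $2W$.
This gives the first claim.

Write $Y=T+g+\eta$.
The second claim says that $Y/(M+\eta)\ge(Y-1)/M$, which rearranges to $\eta Y/(M+\eta)\le1$.
This holds because $Y/(M+\eta)$ is a value of $F$, and $F\le n\le N=1/\eta$.

The third claim is trivial if $x=0$.
Otherwise, $T\ge2K$, and the largest player has weight at most $M+\eta\le2K/F(x)+2N+2$.
Since $F(x)\le N$,
\[
F(w^k+ze_l)\ge\frac{F(x)}{1+F(x)(N+1)/K}\ge\frac{F(x)}{1+\eps}.
\]
\qed
\end{proof}

Now replace the answer $a$ of pseudonym $p$ by $g$, and let the level change from $\lambda$ to $\lambda'$.
Only the slots of this question can change.
The stake of the answers that are at most $s$ cannot increase for $s<g$, and cannot decrease for $s\ge g$.
It is therefore still at most $\alpha$ for $s<\min(\lambda,g)$, and more than $\alpha$ for $s=\max(\lambda,g)$.
Hence
\begin{equation}\label{eq:between}
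\min(\lambda,g)\le\lambda'\le\max(\lambda,g).
\end{equation}

Consider the slot of another pseudonym whose boost changes.
That pseudonym gave a finite answer, and there are two cases.
\begin{enumerate}
\item If $\lambda'<\lambda$, then $\lambda'\ge g$.
The boost falls to $\lambda'+\eta>g$, so $h$ rises.
\item If $\lambda'>\lambda$, then $\lambda\le g-1$ and $\lambda'\le g$.
The boost moves from $\lambda+\eta$ to some $z\in(\lambda+\eta,g+\eta]$.
If $z\le g$, then $h$ rises.
If $z>g$, then Lemma~\ref{lem:shape} gives $h(z)\ge h(g+\eta)\ge h(g-1+\eta)\ge h(\lambda+\eta)$.
\end{enumerate}

In the slot of $p$, the new boost is $z'=\min(g,\lambda'+\eta)$.
We may assume that $a\ne g$, which leaves four cases.
\begin{enumerate}
\item If $a=\infty$, then either $g=z'=0$, or $g\ge1$ and $\eta\le z'\le g$.
In both situations, $h$ rises by at least $\eta/(4W^2)$ on one half of the slot and does not fall on the other.
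The integral rises by at least $\tau\eta/(8W^2)=\Delta$.
\item If $a$ is exposed and $a<g$, then $a\le\lambda$ and the old boost was $a$.
By Inequality~\ref{eq:between}, $a+\eta\le z'\le g$.
The integral rises by at least $2\Delta$.
\item If $a$ is exposed and $a>g$, then $g\le\lambda$ and the old boost was at least $g+\eta$.
By Inequality~\ref{eq:between}, $z'=g$.
The integral rises by at least $2\Delta$.
\item If $a$ is finite and not exposed, then both $a$ and $g$ exceed $\lambda$.
Hence $\lambda'=\lambda$, and the boost stays at $\lambda+\eta$. \qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Call a set of pseudonyms \emph{alert} on a question if it holds stake more than $\alpha$ and none of its members abstains or gives an exposed answer.

\begin{lemma}\label{lem:alert}
Suppose that some set is alert on a question with true answer $g$ and level $\lambda$.
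Then $\lambda\le g$, and the question is settled only if $\lambda=g$.
If, in addition, the exposed answers carry stake at most $\alpha$, then $\lambda=g$ and the question is settled.
\end{lemma}

\begin{proof}
If $\lambda>g$, every wrong finite answer is exposed.
The alert set then answers $g$, which forces $\lambda\le g$, a contradiction.
If $\lambda<g$, every answer that is at most $\lambda$ is exposed.
The alert set then gives finite answers above $\lambda$, so the question is not settled.

In the latter case, the exposed answers also carry stake more than $\alpha$, by the definition of $\lambda$.
The additional hypothesis therefore gives $\lambda=g$.
All finite answers above $\lambda$ are then exposed, so they carry stake at most $\alpha$.
\qed
\end{proof}

\paragraph*{Soundness}
Let $p$ belong to a conscious player who does not own $j$, and let $q$ be a question about $j$.
Replace the answer of $p$ to $q$ by the true answer.
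The rewards of this player depend only on the questions about their own pseudonyms, so they do not change.
The fees rise by $\phi$ if $p$ had abstained, and are otherwise unchanged.
By Lemma~\ref{lem:truth} and the equality $v_0\Delta-\phi=\phi$, in every profile of answers the player's gain satisfies
\begin{equation}\label{eq:gain}
\text{gain}\ \ge\ \phi\cdot\mathbf{1}[\text{$p$ abstains or is exposed on $q$}].
\end{equation}
If the player plays a best response, this event has probability zero.

The pseudonyms of the players in the hypothesis are thus almost surely alert on every question about $j$.
By Lemma~\ref{lem:alert}, each of these questions has $\lambda_q\le g_{kl}$, so its boosts are at most $g_{kl}+\eta$.
Lemma~\ref{lem:shape} then gives the bound on $F$.
If all these questions are settled, their levels are the true gaps, and Lemma~\ref{lem:decode} gives $\hat\pi=\pi$.
Otherwise $j$ is paid nothing.

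\paragraph*{Every equilibrium is exact}
Assume Condition~\ref{eq:cond}, and fix an equilibrium and a pseudonym $j$.
As above, the set $C$ of pseudonyms of conscious players other than the owner of $j$ is almost surely alert on every question about $j$.
We show that, almost surely, no rational player gives an exposed answer to such a question.

First consider a rational player $i$ who does not own $j$.
If $v_i=0$, abstaining on these questions saves fees and changes nothing else that $i$ values, so $i$ almost surely abstains.
If $v_i>0$, let $i$ replace all their finite answers about $j$ by true answers.
Their rewards and fees do not change.
In any realisation, we may make the replacements one at a time, starting with an exposed answer if there is one.
By Lemma~\ref{lem:truth}, $i$ never loses, and gains at least $v_i\Delta$ if there was an exposed answer.
Exposed answers therefore have probability zero.

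Now let $i$ be the owner of $j$, and suppose that $i$ is rational.
Let $i$ replace all their finite answers about $j$ by true answers if $v_i>0$, and by abstentions if $v_i=0$.
The only reward that can change is that of $j$, and we claim that it almost surely does not fall.

This is clear when the reward was zero.
When it was positive, every question about $j$ was settled at its true answer, so every wrong finite answer about $j$ was exposed.
By the previous step, all finite answers about $j$ from the other rational players were true, including those of all members of $C$.
After the replacement, $C$ is still alert and only Byzantine pseudonyms give wrong finite answers about $j$.
By Lemma~\ref{lem:alert}, $j$ is still paid $\rho_j(x,\pi)$, which proves the claim.

The replacement therefore never hurts $i$.
If $i$ had an exposed answer about $j$, it gains at least $v_i\Delta$ when $v_i>0$, and at least $\phi$ when $v_i=0$.
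So this event also has probability zero.

Only Byzantine answers can now be exposed, and they carry stake at most $\alpha$.
By Lemmas~\ref{lem:alert} and~\ref{lem:decode}, $j$ is paid $\rho_j(x,\pi)$.
The bound on $F$ follows from soundness.
The weights differ from $x$ for a time of at most $N^4\tau=\eps$, we have $0\le\ln F\le\ln n$, and all fees together are at most $N^4\phi\le\eps$.
This gives the bound on utilities.

\paragraph*{Existence}
For a question $q$, let $\Gamma_q=\tau\big(h(g)-\frac12h(0)-\frac12h(\eta)\big)$, with $h$ and $g$ as in Appendix~\ref{app:truth}.
Lemma~\ref{lem:shape} gives $\Gamma_q\ge\Delta$.
Let each pseudonym of a rational player $i$ answer $q$ truthfully if $v_i\Gamma_q>\phi$, and abstain otherwise.
All conscious players then answer every question truthfully.

Fix a rational player $i$ and any Byzantine answers.
If $i$ uses only true answers and abstentions, Lemma~\ref{lem:alert} shows that every question is settled at its true answer.
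Among such ballots, the rewards and the slots of other players do not vary, and each true answer adds $v_i\Gamma_q-\phi$ to the utility of $i$.
The prescribed ballot is thus the best of them.

Any other ballot earns at most $\rho_j(x,\pi)$ for each $j\in B_i$, because the pseudonyms of the other conscious players are alert.
Correcting its wrong answers secures these rewards, leaves the fees unchanged and, by Lemma~\ref{lem:truth}, does not lower $F$.
The prescribed ballot is therefore a best response. \qed

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}
Condition~\ref{eq:cond} does not depend on the first stage, so Theorem~\ref{thm:main} applies after each of its outcomes.
A rational player who opens one pseudonym and contributes $m$ obtains at least $R-c_im-\eps$.
Any other action earns no reward and gives at most $v_i\ln n$, which is strictly less.
The first action is thus the only best response, whatever the others do in the first stage.
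Following it with the ballots constructed in Appendix~\ref{app:main} gives a subgame perfect equilibrium against every Byzantine strategy.

Without Byzantine players, all $n$ players contribute $m$, so $F(x)=n$.
Since $F\ge n/(1+\eps)$ at all times, the equilibrium utility of $i$ is at least
\[
R-c_im+v_i\ln n-\eps(1+v_i).
\]
If $i$ commits to another strategy, soundness limits their reward to $R$ when they contribute $m$, and to zero otherwise.
Their utility is then at most $R-c_im+v_i\ln n$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Fix any strategies of the watchers in the second population.
The same behaviour is available to the Byzantine players in the first.
For any strategies of the selfish players, the stakes, efforts and messages that the protocol sees then have the same distribution in both populations, and so do the payments.

A selfish player's utility depends only on their own effort and payments.
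Keeping their strategy is therefore a best response in the second population, as it was in the first.
Each of the merged player's $d$ pseudonyms then has an expected net payment of at least $R'$. \qed

\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}
Consider a player $i$ outside the merger, and a pure deviation with total effort $b$.
Efforts are chosen simultaneously, so the others' efforts do not change.
The merger does not affect the expected payment from this deviation.
It only changes the largest contribution from $\max(m,b)$ to $\max(dm,b)$.
The gain from the deviation after the merger therefore equals the gain before the merger plus
\[
v_i\big(\ln d+\ln\max(m,b)-\ln\max(dm,b)\big).
\]

If $b\le m$, this term is zero, so the deviation is not profitable.
If $b>m$, the term is at most $v_i\ln(b/m)\le(v_i/m)(b-m)$.
The gain after the merger is then at most the gain before the merger for a player with cost $c_i-v_i/m$.
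By assumption, this is not positive. \qed

\section{Proof of Theorem~\ref{thm:bribes}}\label{app:bribes}
Let $O$ be the set of players outside the merger.
For $S\subseteq O$, let $V(S)=\sum_{i\in O\setminus S}v_i$.
Define random sets $A_0=\emptyset,A_1,\dots,A_{f+1}$ by adding to $A_s$ one player $i\in O\setminus A_s$, chosen with probability $v_i/V(A_s)$.
Let $A$ be a random set of size at most $f$ with
\[
\Pr(A=S)=\frac{\Pr(A_{|S|}=S)}{Z\,V(S)},\qquad Z=\sum_{s=0}^{f}\E\frac{1}{V(A_s)}\ge\frac{f+1}{V}.
\]

The contract is as follows.
Each signer $i$ names any strategy $\sigma_i$.
The merged player secretly draws $A$, independently of who signs and what they name.
Signers in $A$ are bound to the strategies that they named, and the other signers are bound to keep their original strategies.
All players retain their own rewards and bear their own costs.

Let $U_i(S)$ be the expected utility of $i$ when the players in $S$ use their named strategies and the others keep their original ones.
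Each signer $i$ receives the transfer $U_i(A\cup\{i\})-U_i(A)+\delta$, which is just $\delta$ if $i\in A$.

Suppose that the others sign.
By refusing and playing $\sigma_i$, player $i$ obtains $\E\,U_i(A\cup\{i\})$.
By signing and naming $\sigma_i$, they obtain $\delta$ more.
This proves the first claim.

For the second claim, fix any named strategies.
Write $U_i(S)=U_i^0(S)+v_iH(S)$, where $U_i^0$ is the expected utility without the merger and $H(S)$ is the expected change in $\int_0^1\ln F$ that the merger causes.
For any weights, merging $d$ players multiplies the largest weight by a factor between $1$ and $d$.
Hence $-\ln d\le H(S)\le0$.

By $f$-robustness, $U_i^0(S\cup\{i\})\le U_i^0(S)$ whenever $|S|\le f$.
Apart from the payments of $\delta$, the expected total transfer is therefore at most
\begin{align*}
\E\sum_{i\in O\setminus A}v_i\big(H(A\cup\{i\})-H(A)\big)
&=\frac1Z\sum_{s=0}^{f}\E\big[H(A_{s+1})-H(A_s)\big]\\
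&=\frac{\E H(A_{f+1})-H(\emptyset)}{Z}\le\frac{V\ln d}{f+1}.
\end{align*}
\qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
Fix $j$, a pseudonym $p\in C_j$ and a question $q$ about $j$.
The true answer to $q$ is the same in every round.
Inequality~\ref{eq:gain} holds for every profile of answers, so we may sum it over the rounds and take expectations.
This shows that $p$ abstains or is exposed on $q$ in an expected number of at most $r/\phi$ rounds.

There are at most $N^4$ such pairs $(p,q)$.
Outside an expected number of at most $N^4r/\phi$ rounds, each $C_j$ is therefore alert on every question about $j$.
In those remaining rounds, Lemmas~\ref{lem:decode}, \ref{lem:shape} and~\ref{lem:alert} give the claims about rewards and $F$, exactly as in the proof of soundness.
Any exposed answer about $j$ in such a round is a wrong finite answer from outside $C_j$.
The last claim thus follows from the second part of Lemma~\ref{lem:alert}. \qed

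\end{document}
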